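# MindFlayer SGD Revisited: A Short Proof of Its Time Complexity under Random Worker Compute Times

Claude

*Autonomous unpublished manuscript*

## Abstract

MindFlayer SGD, due to Maranjyan, Shaikh Omar and Richtárik, minimizes a smooth nonconvex function using parallel workers that abandon any gradient computation exceeding a time limit. We give a short, self-contained proof of its time complexity theorem, with the original assumptions, parameters and constant. Conditioned on the delays, an iteration is an ordinary minibatch step, so the delays affect convergence only through one scalar: the number of successful trials. Two moments of this number give the iteration bound, and the two inequalities defining the ceiling function convert it into a time bound. No general convergence theorem for SGD is needed. We also show that the companion iteration bound is false as printed in a corner case that the time complexity theorem never reaches. Our proof covers this case with a corrected stepsize.

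## 1 Introduction

Consider the problem

$$
\min_{x\in\mathbb R^d}\Big\{f(x):=\mathbb E_{\xi\sim\mathcal D}[f(x;\xi)]\Big\},
$$

where $f$ is smooth and bounded below but need not be convex. Workers indexed by $[n]:=\{1,\dots,n\}$ evaluate stochastic gradients $\nabla f(x;\xi)$ in parallel. Given $\varepsilon>0$, we ask how many seconds they need to produce an *$\varepsilon$-stationary point*, meaning a random vector $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$.

### 1.1 Minibatch SGD and Rennala SGD

Minibatch SGD averages one gradient from each worker, so the slowest worker sets its pace. Rennala SGD [Tyurin and Richtárik, 2023] fills a batch of prescribed size with whichever gradients at the current point arrive first. This is minimax optimal when compute times are fixed. When they are random, the expected wait for even one gradient can be infinite.

### 1.2 MindFlayer SGD

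Maranjyan et al. [2025] prescribe the number of *trials* instead, and put a time limit on each. An iteration now has bounded duration, but its batch size is random. Their main result, Theorem 5.5 of that paper, bounds the running time of this method for arbitrary delay distributions. That is the theorem we reprove.

## 2 Problem Setup and Contributions

We work in the model of Maranjyan et al. [2025]. A gradient costs worker $i$ a total of $\tau_i+\eta_i$ seconds, where $\tau_i>0$ is fixed and the delay $\eta_i\sim\mathcal J_i$ takes values in $[0,\infty]$. Each trial draws a fresh delay and a fresh sample, and all draws are independent. Only gradient computations take time.

Given a threshold $t_i\in[0,\infty)$, a trial *succeeds* if $\eta_i\le t_i$ and is cut off otherwise. It therefore lasts at most $\tau_i+t_i$ seconds and succeeds with probability

$$
p_i:=P(\eta_i\le t_i).
$$

We assume that some $p_i$ is positive, since otherwise no gradient ever arrives. Nothing below changes if success and $p_i$ are both defined by $\eta_i<t_i$.

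This paper makes two contributions.

- In Section 5 and Appendix A, we prove the time complexity theorem at full strength. The only fact we use from optimization is the quadratic upper bound (2) for smooth functions. Section 6 lists the parts of the original argument that become unnecessary.
- In Section 4, we give a counterexample to the original iteration bound, their Theorem 5.4, with expected batch size below one. Our version holds for every positive expected batch size and coincides with theirs whenever that size is at least one.

## 3 Related Work

The method, its parameters and the bounds are due to Maranjyan et al. [2025], whose proof is the only earlier one we know. Their treatment of time follows Tyurin and Richtárik [2023, Theorem 7.5]. The closest simplification is that of Tovmasyan et al. [2026, Lemma D.1], who shorten the argument for fixed compute times by counting the gradients that each worker delivers by a deadline. Such counts also appear in Tyurin et al. [2024]. Our allocation step applies this idea to expected counts.

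Summing a one-step descent inequality is the standard technique of Ghadimi and Lan [2013]. Conditioning on the number of terms is the textbook route to the moments of a random sum, whose formulas go back to Wald [1944] and Blackwell and Girshick [1946].

Random batch sizes caused by deadlines were studied by Ferdinand et al. [2019] for convex problems and by Giladi et al. [2023] for nonconvex ones. The latter guarantee depends on the largest possible batch, which can far exceed the expected batch when the $p_i$ are small. Begunov and Tyurin [2026] analyze sub-exponential compute times when computations cannot be interrupted.

## 4 Motivation and Single Device Case

A one-dimensional example shows what the proof must control. Take one worker and $f(x)=x^2/2$, with exact gradients. Let $N$ be the number of successful trials in an iteration, and let $B=\mathbb E N$. MindFlayer SGD with stepsize $\gamma$ multiplies the sum of the received gradients by $h=\gamma/B$. Hence

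$$
x^{k+1}=(1-hN)x^k,\qquad 
\mathbb E\big[f(x^{k+1})\mid x^k\big]=\big(1-2h\,\mathbb EN+h^2\,\mathbb E[N^2]\big)f(x^k).
$$

Progress depends only on the first two moments of $N$. The same two moments suffice for any smooth $f$ and any number of workers, because all workers sample from the same distribution.

The example also tests the original iteration bound [Maranjyan et al., 2025, Theorem 5.4]. It asserts that $\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\varepsilon$ when

$$
\gamma=\frac1{2L}\min\Big\{1,\frac{\varepsilon B}{\sigma^2}\Big\},
\qquad
K\ge\max\Big\{1,\frac{\sigma^2}{\varepsilon B}\Big\}\frac{8L\Delta}{\varepsilon}.
\tag{1}
$$

Here $L$, $\Delta$ and $\sigma^2$ are the constants of Assumptions 5.1–5.3 below, and the minimum equals $1$ if $\sigma=0$.

**Proposition 4.1** (Proof in Appendix B). *There is an instance satisfying Assumptions 5.1–5.3, with $B=1/4$, on which MindFlayer SGD with the stepsize in (1) has $\|\nabla f(x^k)\|^2>\varepsilon$ for all $k$.*

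The original proof uses $1+1/B\le2$ at the end of its Lemma G.2, and so tacitly assumes $B\ge1$. The time complexity theorem is unaffected, since its allocation guarantees $B\ge1$.

## 5 MindFlayer SGD

> **Algorithm 1** MindFlayer SGD [Maranjyan et al., 2025]
>
> **Input:** $x^0\in\mathbb R^d$, stepsize $\gamma>0$, thresholds $t_i\ge0$, and integers $B_i\ge0$ with $B:=\sum_{i=1}^np_iB_i>0$.
>
> **For** $k=0,1,2,\dots$
>
> 1. In parallel, each worker $i$ runs $B_i$ consecutive trials at $x^k$, with fresh delays $\eta_i^j$ and samples $\xi_i^j$.
> 2. The server forms $g^k=\sum_{i=1}^n\sum_{j=1}^{B_i}\mathbf 1\{\eta_i^j\le t_i\}\,\nabla f(x^k;\xi_i^j)$.
> 3. The server sets $x^{k+1}=x^k-\frac{\gamma}{B}g^k$.

### 5.1 Theoretical Analysis

The assumptions and their numbering are those of the original paper.

**Assumption 5.1.** The gradient of $f$ exists and is $L$-Lipschitz on $\mathbb R^d$, where $L>0$.

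**Assumption 5.2.** The infimum $f^{\inf}$ of $f$ is finite. We write $\Delta:=f(x^0)-f^{\inf}$.

**Assumption 5.3.** At every $x$, we have $\mathbb E_\xi\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

Integrating $\nabla f$ along the segment from $x$ to $y$ and using Assumption 5.1 gives the usual bound

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2. \tag{2}
$$

#### 5.1.1 Convergence Theory

**Theorem 5.4** (Proof in Appendix A.1). *Under Assumptions 5.1–5.3, run Algorithm 1 with*

$$
\gamma=\frac{B}{2LM},\qquad\text{where}\quad M:=\max\Big\{1,\,B,\,\frac{\sigma^2}{\varepsilon}\Big\}.
$$

*Then $\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\varepsilon$ for every positive integer $K\ge\frac MB\cdot\frac{8L\Delta}{\varepsilon}$.*

If $B\ge1$ or $\sigma^2\ge\varepsilon$, then $M/B=\max\{1,\sigma^2/(\varepsilon B)\}$, so the stepsize and iteration count are exactly those in (1). In the remaining case, Proposition 4.1 shows that (1) can fail.

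#### 5.1.2 Time Complexity

We can now state the main theorem of Maranjyan et al. [2025].

**Theorem 5.5** (Proof in Appendix A.2). *Suppose Assumptions 5.1–5.3 hold, and label the workers so that $\tau_1+t_1\le\dots\le\tau_n+t_n$. Define*

$$
S=\max\Big\{1,\frac{\sigma^2}{\varepsilon}\Big\},\qquad
t(m)=\Big(\sum_{j=1}^m\frac{p_j}{\tau_j+t_j}\Big)^{-1}\Big(S+\sum_{j=1}^mp_j\Big),
$$

*with $t(m)=\infty$ if $p_1=\dots=p_m=0$. Let $m^*$ be the smallest minimizer of $t(m)$ over $[n]$. Run Algorithm 1 with the stepsize in (1) and*

$$
B_i=\begin{cases}\Big\lceil\dfrac{t(m^*)}{\tau_i+t_i}-1\Big\rceil,& i\le m^*,\\[2mm] 0,& i>m^*.\end{cases}
$$

*Then the method produces an $\varepsilon$-stationary point in at most*

$$
\frac{8L\Delta}{\varepsilon}\,t(m^*)
=\frac{8L\Delta}{\varepsilon}\min_{m\in[n]}\Bigg\{\Big(\frac1m\sum_{j=1}^m\frac{p_j}{\tau_j+t_j}\Big)^{-1}\Big(\frac Sm+\frac1m\sum_{j=1}^mp_j\Big)\Bigg\}
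$$

*seconds.*

The time bound holds for every realization of the delays.

## 6 Comparing to Earlier Proofs

The table compares our argument with Appendices E and G of Maranjyan et al. [2025].

| Task | Original proof | Present proof |
|---|---|---|
| Random batch | Two lemmas on the vector estimator, with cross terms expanded within and between workers | The scalar bound $\mathbb E[N^2]\le B^2+B$ |
| Convergence | Reduction to the general SGD theorem of Khaled and Richtárik [2020] | One telescoping sum |
| Validity of the $B_i$ | Separate cases $m^*=1$ and $m^*>1$, a rearrangement of $t(m^*)<t(m^*-1)$, and the ordering of the workers | An integer greater than $-1$ is nonnegative |

The direct argument also delivers the stated constant. In the form quoted by Maranjyan et al. [2025], the general SGD theorem gives the constant $24$ and bounds the smallest expected squared gradient norm. Their theorems claim the constant $8$ and a bound on the average, and we obtain both.

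The lemma of Tovmasyan et al. [2026] concerns batch collection without failed trials. Adapting it to this setting would shorten the last row of the table and leave the first two in place.

Finally, the reduction to a scalar shows that independence among the delays of one iteration is used only to obtain $\mathbb E[N^2]\le2MB$ in (3) below. If all $p_i\ge1/2$, as with thresholds set at the medians, then $N\le\sum_iB_i\le2B\le2M$, and that inequality is automatic. In this case both theorems hold under arbitrary dependence among the delays of an iteration, provided these delays are jointly independent of the samples and of earlier iterations.

## 7 Conclusion and Future Work

The time complexity of MindFlayer SGD follows from the minibatch descent inequality, two moments of a sum of Bernoulli variables, and rounding. Each ingredient is classical. The saving comes from conditioning on the delays first and from noticing that the allocation is valid without any property of its minimizer.

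The argument relies on a common data distribution and fixed thresholds. We do not treat the two variants in the original paper that drop these features, Vecna SGD and Adaptive-MindFlayer SGD. For the adaptive variant, a natural next step is to control the conditional moments of $N$ while the thresholds are being learned.

## A Proofs for Section 5

### A.1 Proof of Theorem 5.4

Fix $k$, condition on all earlier iterations, and write $G=\nabla f(x^k)$. The number $N$ of successful trials in iteration $k$ is a sum of independent Bernoulli variables, so its variance is at most its mean. Thus

$$
\mathbb EN=B,\qquad \mathbb E[N^2]\le B^2+B\le2MB. \tag{3}
$$

Given the delays, $g^k$ is a sum of $N$ independent stochastic gradients. It therefore has mean $NG$ and expected squared norm at most $N^2\|G\|^2+N\sigma^2$. Apply (2) to $x^{k+1}=x^k-hg^k$, where $h=\gamma/B=1/(2LM)$:

$$
\mathbb E\big[f(x^{k+1})\mid\text{delays}\big]\le f(x^k)-hN\|G\|^2+\frac{h}{4M}\big(N^2\|G\|^2+N\sigma^2\big).
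$$

Average over the delays using (3), $\sigma^2\le M\varepsilon$ and $hB=\gamma$, and then over the earlier iterations:

$$
\mathbb Ef(x^{k+1})+\frac\gamma2\,\mathbb E\|\nabla f(x^k)\|^2\le\mathbb Ef(x^k)+\frac{\gamma\varepsilon}4.
$$

Since $f\ge f^{\inf}$, all terms are finite by induction. Summing over $k<K$ and using the hypothesis $K\ge4\Delta/(\gamma\varepsilon)$ gives

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\frac{2\Delta}{\gamma K}+\frac\varepsilon2\le\varepsilon.\qquad\blacksquare
$$

### A.2 Proof of Theorem 5.5

Write $T=t(m^*)\in(0,\infty)$. By the definition of the ceiling,

$$
\frac{T}{\tau_i+t_i}-1\;\le\;B_i\;<\;\frac{T}{\tau_i+t_i}\qquad(i\le m^*).
$$

The left inequality shows that the integer $B_i$ exceeds $-1$, so it is a valid trial count. Multiplying that inequality by $p_i$ and summing gives

$$
B\ge T\sum_{i\le m^*}\frac{p_i}{\tau_i+t_i}-\sum_{i\le m^*}p_i=S.
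$$

Hence $M=B$, and the stepsizes in (1) and in Theorem 5.4 both equal $1/(2L)$. By that theorem with $K=\lfloor8L\Delta/\varepsilon\rfloor+1$, a point chosen uniformly from $x^0,\dots,x^{K-1}$ is $\varepsilon$-stationary.

These points are available after $K-1\le8L\Delta/\varepsilon$ iterations. By the right inequality, each iteration lasts at most $\max_iB_i(\tau_i+t_i)\le T$ seconds. $\blacksquare$

## B Proof of Proposition 4.1

Take $n=d=1$, $f(x;\xi)=x^2/2$, $x^0=1$ and $\varepsilon=1/2$. The assumptions hold with $L=1$, $\Delta=1/2$ and any $\sigma^2\in[0,1/8]$. Let $B_1=t_1=1$, and let the delay be $0$ with probability $1/4$ and $2$ otherwise.

Then $B=1/4$, and (1) gives $\gamma=1/2$. The update is $x^{k+1}=(1-2N)x^k$ with $N\in\{0,1\}$, so $x^{k+1}=\pm x^k$. Therefore $\|\nabla f(x^k)\|^2=1>\varepsilon$ for every $k$. $\blacksquare$
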